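\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\argmax}{\operatorname*{arg\,max}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\IMSPE}{\operatorname{IMSPE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}

\title{Mutual Information versus Maximum Variance in Computer Experiments: Near Optimality of MICE and an Exponential Boundary Penalty for ALM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Numerical studies suggest that running a simulator where the predictive variance is largest (ALM) wastes runs on the boundary when there are many inputs, and that the mutual information algorithm MICE avoids this waste. We prove that the two algorithms differ exponentially in the dimension $p$. For product Mat\'ern and squared-exponential correlations on the unit cube, the integrated error of the best design drops from one to zero at $e^{H_p+o(p)}$ runs, where $H_p$ is the entropy of the covariance spectrum. MICE attains this threshold with its default nugget. With $e^{cp}$ times as many runs, ALM and maximum entropy designs still explain a vanishing fraction of the variance, so they are exponentially worse even than random sampling. ALM is instead optimal for the maximum error, whose threshold is a Holevo capacity $C_p>H_p$. We also show that MICE, with a tuned nugget, is nearly optimal for every correlation function and every input distribution.
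\end{abstract}

\section{Introduction}
An expensive simulator is commonly replaced by a Gaussian process (GP) emulator trained on a limited number of runs \cite{SWMW}. The inputs for these runs should make the emulator accurate across the design space, which is usually measured by the Integrated Mean Squared Prediction Error (IMSPE). The simplest sequential design, Active Learning MacKay (ALM) \cite{MacKay}, always takes the input of largest predictive variance. It is the greedy form of maximum entropy sampling \cite{SW}. Both are known to favor the boundary. This led Krause et al.\ \cite{KSG} to the mutual information criterion of Caselton and Zidek \cite{CZ}, and Beck and Guillas \cite{BG} to adapt that criterion to computer experiments. Their algorithm, MICE, resamples the candidate points at every stage and adds a large nugget to the denominator of the criterion.

Beck and Guillas found numerically that MICE predicts well and that ALM falls behind as the dimension grows. Theory has not accounted for either finding. The guarantees in \cite{BG,KSG} concern the value of the mutual information and not the prediction error. The boundary effect is well documented \cite{BW,KSG}, and B{\aa}nkestad et al.\ \cite{BJS} recently explained its geometric origin, but we know of no lower bound on what it costs. In fixed dimension the known results are favorable to ALM, which under the name $P$-greedy inherits the best polynomial rate for the maximum error \cite{DPW,NPU,SH}.

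In this work we prove both findings. Our main result, Theorem \ref{th:main}, covers the product correlations of \cite{BG}, with a separate correlation length for each input. As the dimension grows, MICE needs the optimal number of runs to leading exponential order, whereas ALM and maximum entropy sampling need exponentially more. The reason, given in Theorem \ref{th:entropy}, is that a design of high entropy cannot predict well at the optimal size. Theorem \ref{th:mice} bounds the IMSPE of MICE for an arbitrary correlation function and shows how to choose the nugget.

Several ingredients come from earlier work. Lifshits and Tulyakova \cite{LT} found the threshold $H_p$ for approximation by arbitrary linear functionals. Designs with nearly optimal IMSPE can be obtained by volume sampling \cite{GS} and by randomly pivoted Cholesky \cite{CETW,Epperly}, and the greedy IMSPE rule (ALC) is analyzed in \cite{FL}. We read the denominator of MICE as a ridge leverage score \cite{AM,Bach}; other greedy rules using such scores or using weights appear in \cite{FSS,HJZ}. Our determinant argument builds on that of DeVore et al.\ \cite{DPW}. Typical subspaces, the capacity $C_p$ and its optimality condition are borrowed from the theory of pure-state quantum channels \cite{HJSWW,Holevo}, and our lower bound adapts the sphere-packing idea of coding theory.

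Section \ref{sec:gp} sets out the model and the algorithms. Section \ref{sec:mice} gives the general bound for MICE, and Section \ref{sec:high} compares the algorithms in high dimension. Section \ref{sec:con} concludes, and the appendix contains the proofs.

\section{Gaussian process modeling and sequential design}\label{sec:gp}
We model the simulator by a centered GP on a design space $\mathcal X$, with known correlation function $K$ and unit variance. Write $K(x,x')=\ip{\phi_x}{\phi_{x'}}$, where $x\mapsto\phi_x$ is a measurable map into a separable Hilbert space. For a design $X$, let $K_X$ be its correlation matrix, $P_X$ the orthogonal projector onto the span of $\{\phi_x:x\in X\}$, and $S_X=\sum_{x\in X}\phi_x\phi_x^T$. The predictive variances without and with a nugget $\tau^2>0$ are
\[
\hat s_X^2(x)=\|(I-P_X)\phi_x\|^2,\qquad
\hat s_X^2(x;\tau^2)=\tau^2\ip{\phi_x}{(S_X+\tau^2)^{-1}\phi_x}.
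\]
We set $\hat s_X^2(x;0)=\hat s_X^2(x)$. The subscript $k$ refers to the design $X_k$ of the first $k$ points, with $X_0=\emptyset$.

Let $\mu$ be the input distribution. The operator $\Sigma=\int\phi_x\phi_x^T\rd\mu(x)$ has trace one, and its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ form the Karhunen--Lo\`eve spectrum. Put $T_r=\sum_{j>r}\lambda_j$. Every design of $n$ points satisfies
\begin{equation}\label{eq:imspe}
\IMSPE(X)=\int\hat s_X^2\rd\mu=1-\tr(P_X\Sigma)\ \ge\ T_n .
\end{equation}

\subsection{The ALM algorithm}
ALM chooses $x_{k+1}$ to maximize $\hat s_k^2(x;\tau^2)$, for a fixed $\tau^2\ge0$. The maximum is taken over $\mathcal X$, or over $N_{cand}$ candidates drawn independently from $\mu$ at each stage. A \emph{maximum entropy design} maximizes $\det(K_X+\tau^2I)$ among all designs of its size. We always assess a design by \eqref{eq:imspe}, that is, with the best predictor for exact outputs.

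\subsection{The MICE algorithm}
We study the criterion of \cite{BG} with independent candidates, in place of the Latin hypercubes used there.

\medskip
\noindent\textbf{MICE algorithm:}\\[2pt]
\fbox{\parbox{0.95\textwidth}{
\begin{itemize}
\item[] \textbf{Require:} $K$, $\mu$, nugget $\tau_s^2>0$, number of candidates $N_G$, design size $n$
\item[] \textbf{Step 1.} Draw a new sample $G$ of $N_G$ independent points from $\mu$
\item[] \textbf{Step 2.} Add to the design $x_{k+1}=\argmax_{x\in G}\ \hat s_k^2(x)\big/\hat s^2_{G\setminus x}(x;\tau_s^2)$
\item[] \textbf{Step 3.} Repeat until there are $n$ points
\end{itemize}}}

\medskip
The settings recommended in \cite{BG} are $\tau_s^2=1$ and $N_G$ proportional to $n$.

\section{Near optimality of MICE for prediction}\label{sec:mice}
For $\lambda>0$ define
\[
v(x)=\lambda\ip{\phi_x}{(\Sigma+\lambda)^{-1}\phi_x},\qquad \bar v=\sup_x v(x)\le1,\qquad
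\Gamma=\sum_j\log(1+\lambda_j/\lambda).
\]
Here $v$ is the variance that remains after observing the whole field in white noise of level $\lambda$, and $\Gamma/2$ is the mutual information of that observation. Let $L_1(r)=r$ and $L_{j+1}(r)=1+\log L_j(r)$.

\begin{theorem}\label{th:mice}
Let $K$ and $\mu$ be arbitrary. Let $r,n\ge1$ be integers, $\kappa\ge1$, $0<\delta<1$, and let $\lambda>0$ satisfy $T_r\le r\lambda$. Suppose that
\[
N_G\ge35\,\frac{\bar v}{\lambda}\log\frac{30rn}{\delta},\qquad \frac{\lambda}{\kappa}\le\frac{\tau_s^2}{N_G}\le\lambda .
\]
Then, with probability at least $1-\delta$, the MICE design satisfies
\begin{itemize}
\item[(i)] $\IMSPE(X_n)\le20\kappa\,r\lambda\,e^{\Gamma/n}$;
\item[(ii)] $\IMSPE(X_n)\le B_\kappa\,r\lambda\,L_j(r)$ for every $j\ge1$ with $2jr\le n$, where $B_\kappa$ depends only on $\kappa$.
\end{itemize}
\end{theorem}

The parameter that matters is thus the ratio $\tau_s^2/N_G$, and the natural choice is $\tau_s^2/N_G=\lambda=T_r/r$. With this choice MICE comes within a factor $O(\log\log r)$ of the lower bound $T_r$ after $6r$ runs. It comes within an absolute constant after $2r(1+\log^*r)$ runs, where $\log^*$ is the iterated logarithm. Neither the dimension nor the smoothness enters these bounds.

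If the spectrum decays polynomially, in the sense that $T_j\le\beta T_{2j+1}$ for all $j\ge0$, no extra runs are needed. Indeed, with $r=n$ we have $\lambda_j/\lambda\le2\beta^2(n/j)^{1+\log_2\beta}$ for $j\le n$, and so $\Gamma=O(n)$. By (i), MICE is then within a constant factor, depending only on $\beta$, of the best design of the same size.

Random designs have no such guarantee. Suppose that the field takes independent constant values on disjoint sets of measure $2^{-j}$, $j\ge1$. Then $T_r=2^{-r}$, while $n$ random points leave an expected IMSPE of order $1/n$.

\section{The boundary effect in high dimension}\label{sec:high}
From now on $\mathcal X=[0,1]^p$, the distribution $\mu$ is uniform, and
\[
K(x,x')=\prod_{i=1}^p\psi\big(|x_i-x_i'|/\ell_i\big).
\]
The function $\psi$ is the squared-exponential correlation or a Mat\'ern correlation of any fixed smoothness $\nu>0$. The lengths $\ell_i$ are arbitrary in a fixed interval $[\ell_-,\ell_+]\subset(0,\infty)$. Limits are taken as $p\to\infty$, with $n=n(p)$, and are uniform in the lengths.

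\subsection{Two entropies}
Let $\phi_{\ell,t}$, $t\in[0,1]$, be the features of a single input with length $\ell$. For a probability measure $\pi$ on $[0,1]$ put $\rho_{\ell,\pi}=\int\phi_{\ell,t}\phi_{\ell,t}^T\rd\pi(t)$, and write $\rho_\ell$ when $\pi$ is uniform. Then $\Sigma=\bigotimes_i\rho_{\ell_i}$. With $\Ent(\rho)=-\tr\rho\log\rho$, define
\[
H(\ell)=\Ent(\rho_\ell),\qquad C(\ell)=\max_\pi\Ent(\rho_{\ell,\pi}),\qquad
H_p=\sum_{i=1}^pH(\ell_i),\qquad C_p=\sum_{i=1}^pC(\ell_i).
\]
Both quantities come from one-dimensional eigenvalue problems, and $C(\ell)$ is the Holevo capacity of the channel $t\mapsto\phi_{\ell,t}$. The boundary effect takes the following exact form. Moving a little mass to an endpoint always raises the entropy, so that $C(\ell)>H(\ell)$ (Lemma \ref{lem:boundary}).

\subsection{A comparison of MICE and ALM}
\begin{theorem}\label{th:main}
Fix $\varepsilon>0$, $a>0$ and $\tau^2\ge0$.
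\begin{itemize}
\item[(i)] If $\log n\le H_p-\varepsilon p$, the smallest IMSPE of a design of size $n$ tends to $1$.
\item[(ii)] If $\log n\ge H_p+\varepsilon p$, the IMSPE of MICE with $\tau_s^2=1$ and $N_G=n$ tends to $0$ in probability. So does that of $n$ independent uniform points.
\item[(iii)] There is $c=c(\psi,\ell_-,\ell_+,a)>0$ such that, if $\log n\le H_p+cp$, the IMSPE tends to $1$ for every ALM design over the cube and for every maximum entropy design. It tends to $1$ in probability for ALM with $N_{cand}\ge e^{ap}$ random candidates.
\end{itemize}
\end{theorem}

At $n=\lceil e^{H_p+cp/2}\rceil$, therefore, MICE explains almost all of the variance and ALM explains almost none. This remains true when both are given $n$ fresh candidates per stage, so the difference lies in the criterion alone. Since $H_p=O(p)$, ALM needs a power strictly greater than one of the optimal number of runs. Part (ii) also supports the default settings of \cite{BG}.

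Part (iii) follows from a statement that does not refer to any algorithm. Define the \emph{entropy deficit} of a design by
\[
D(X)=-\log\det\frac{K_X+\tau^2I}{1+\tau^2}\ \ge0 .
\]
It is twice the amount by which the entropy of the outputs falls short of that of independent outputs.

\begin{theorem}\label{th:entropy}
There is $\delta_0=\delta_0(\psi,\ell_-,\ell_+)>0$ such that, for fixed $0<\delta\le\delta_0$ and $\tau^2\ge0$, $\IMSPE(X)\to1$ uniformly over all designs with
\[
|X|\le e^{H_p+\delta p/8}\qquad\text{and}\qquad D(X)\le e^{H_p-\delta p}.
\]
\end{theorem}

To predict well, a design must cover the eigenvectors of $\Sigma$ whose eigenvalues are near $e^{-H_p}$. Any point with appreciable weight on these eigenvectors also has weight on those with slightly larger eigenvalues, and there are exponentially fewer of the latter. A good design must therefore overload a small subspace, which makes its outputs redundant. Because $C>H$, ALM can avoid this redundancy well beyond $e^{H_p}$ runs, and it does so at the expense of prediction.

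\subsection{The maximum prediction error}
The next result shows which problem ALM does solve. Take $\tau^2=0$. We say that a run of ALM has \emph{tolerance} $\gamma$ if $\hat s_k^2(x_{k+1})\ge(1-\gamma)\max_x\hat s_k^2(x)$ at every stage.

\begin{theorem}\label{th:cap}
Fix $\varepsilon>0$.
\begin{itemize}
\item[(i)] If $\log n\le C_p-\varepsilon p$, then $\max_x\hat s_X^2(x)\to1$ uniformly over designs of size $n$. Moreover, for some $c'>0$ there are runs of ALM with tolerance $e^{-c'p}$ whose IMSPE tends to $1$.
\item[(ii)] If $\log n\ge C_p+\varepsilon p$, then $\max_x\hat s_n^2(x)\to0$ for every run of ALM with tolerance $1/2$.
\end{itemize}
\end{theorem}

Thus $C_p$ is the exact threshold for the maximum error, and ALM attains it. For any fixed tolerance in $(0,1/2]$, it is also the exact worst-case threshold for the IMSPE of ALM.

\section{Conclusion}\label{sec:con}
The two classical error criteria for computer experiments have different exponents in high dimension, $H_p$ for the integrated error and $C_p$ for the maximum error. MICE attains the first and ALM the second. When overall fit is the goal, maximizing variance or entropy costs an exponential factor, while MICE with a tuned nugget is nearly optimal for every correlation function.

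Some questions are left open. For ALM with exact maximization we have only placed the IMSPE threshold between $H_p+cp$ and $C_p$, and our constant $c$ is not explicit. The comparison is asymptotic, so it does not predict the size of the gap at a given $p$. Finally, we assumed a known mean and correlation, and it would be valuable to cover the likelihood updates used in practice.

\section*{Appendix. Proofs of theorems}

We use the following Bernstein inequality of Minsker \cite{Minsker}, in the form obtained in the proof of his Theorem 3.1 and extended to operators in his Section 3.2. Let $Z_i$ be independent centered self-adjoint Hilbert--Schmidt operators with $\|Z_i\|\le U$. Put $V=\sum_i\Ex Z_i^2$ and let $\sigma^2\ge\|V\|$. If $u^2\ge\sigma^2+Uu/3$, then
\begin{equation}\label{eq:bern}
\Prob\Big(\Big\|\sum_iZ_i\Big\|>u\Big)\le14\,\frac{\tr V}{\sigma^2}\exp\Big(-\frac{u^2/2}{\sigma^2+Uu/3}\Big).
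\end{equation}

\medskip
\noindent{\em Proof.} [Theorem \ref{th:mice}]
Write $N=N_G$, $m=\bar v/\lambda$, $A=20\kappa$, $E_k=\IMSPE(X_k)$ and $R_k=E_k/(Ar\lambda)$.

\emph{Step 1: the denominator.} Put $\tilde\phi_x=(\Sigma+\lambda)^{-1/2}\phi_x$, so that $\|\tilde\phi_x\|^2=v(x)/\lambda\le m$. The operator $J=\int\tilde\phi_x\tilde\phi_x^T\rd\mu=\Sigma(\Sigma+\lambda)^{-1}$ satisfies $\|J\|\le\min(1,m)$, and
\[
\lambda^{-1}\int v\rd\mu=\tr J\le r+T_r/\lambda\le2r .
\]
Apply \eqref{eq:bern} to the operators $\tilde\phi_x\tilde\phi_x^T-J$, $x\in G$. Here $V\preceq NmJ$, and we take $U=m$, $\sigma^2=Nm$ and $u=N/4$. Except with probability $28re^{-N/(35m)}$, we get
\begin{equation}\label{eq:sandwich}
\tfrac34N(\Sigma+\lambda)\preceq S_G+N\lambda\preceq\tfrac54N(\Sigma+\lambda).
\end{equation}
Since $\phi_x\phi_x^T\preceq m(\Sigma+\lambda)$ and $m\le N/4$, removing one point from $G$ preserves \eqref{eq:sandwich} with $\frac12$ in place of $\frac34$. Hence $\frac45v(x)\le\hat s^2_{G\setminus x}(x;N\lambda)\le2v(x)$. Now $\hat s^2(x;\tau^2)$ increases with $\tau^2$, while $\hat s^2(x;\tau^2)/\tau^2$ decreases. Therefore
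\begin{equation}\label{eq:denom}
\frac{4}{5\kappa}\,v(x)\le\hat s^2_{G\setminus x}(x;\tau_s^2)\le2v(x),\qquad x\in G .
\end{equation}

\emph{Step 2: one stage.} Condition on $X_k$ and suppose that $E_k\ge\lambda$. With $Q=I-P_k$, we have
\[
\hat s_k^2(x)\le m\,\|Q(\Sigma+\lambda)Q\|\le m(E_k+\lambda)\le2mE_k .
\]
By the Chernoff bounds, $\sum_{x\in G}\hat s_k^2(x)\ge NE_k/2$ except with probability $e^{-N/(16m)}$, and $\sum_{x\in G}v(x)\le4Nr\lambda$ except with probability $e^{-2Nr/(3m)}$. The largest MICE score is at least the sum of the numerators divided by the sum of the denominators. By \eqref{eq:denom}, this is at least $E_k/(16r\lambda)$. The lower bound in \eqref{eq:denom} then gives
\begin{equation}\label{eq:step}
\hat s_k^2(x_{k+1})\ge R_k\,v(x_{k+1}).
\end{equation}
The failure probability is at most $30re^{-N/(35m)}\le\delta/n$. So, with probability at least $1-\delta$, \eqref{eq:step} holds at every stage $k<n$ with $E_k\ge\lambda$. We work on this event. If $R_n\le1$ there is nothing to prove. Otherwise $R_0\ge\dots\ge R_n>1$, and \eqref{eq:step} holds at all stages.

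\emph{Step 3: a determinant inequality.} Let $e_1,\dots,e_n$ be the Gram--Schmidt orthonormalization of $\phi_{x_1},\dots,\phi_{x_n}$. For $0\le k_0<k_1\le n$, consider the matrices
\[
M=(\ip{e_i}{\Sigma e_j})_{k_0<i,j\le k_1},\qquad F=(\ip{e_i}{\phi_{x_j}})_{k_0<i,j\le k_1}.
\]
We have $M_{ii}=E_{i-1}-E_i$, and by interlacing the $j$th largest eigenvalue of $M$ is at most $\lambda_j$. The matrix $F$ is triangular, with diagonal entries $\hat s_{j-1}(x_j)$. In the identity
\[
v(x)=\sup_g\ \big\{2\ip g{\phi_x}-\|g\|^2-\ip g{\Sigma g}/\lambda\big\},
\]
restrict $g$ to the span of $e_{k_0+1},\dots,e_{k_1}$. This shows that the diagonal entries of $F^T(I+M/\lambda)^{-1}F$ are at most $v(x_j)$. Hadamard's inequality and \eqref{eq:step} give
\begin{equation}\label{eq:det}
\prod_{k=k_0}^{k_1-1}R_k\le\prod_{j=k_0+1}^{k_1}\frac{\hat s_{j-1}^2(x_j)}{v(x_j)}\le\det(I+M/\lambda).
\end{equation}
Taking $k_0=0$ and $k_1=n$, we obtain $R_n^n\le e^\Gamma$, which is (i).

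\emph{Step 4: removing the dependence on the spectrum.} Take $k_1=k_0+2r$, and put $R=R_{k_1}$, $W=\operatorname{diag}(R_{k_0},\dots,R_{k_1-1})\succeq RI$ and $\tilde M=W^{-1/2}MW^{-1/2}/\lambda$. By \eqref{eq:det}, $\det(I/R+\tilde M)\ge1$. Also,
\[
\tr\tilde M=Ar\sum_{k=k_0}^{k_1-1}\Big(1-\frac{E_{k+1}}{E_k}\Big)\le Ar\Lambda,\qquad\Lambda=\min(2r,\log R_{k_0}),
\]
because each term is at most $\min\{1,\log(R_k/R_{k+1})\}$. The $r$ smallest eigenvalues of $\tilde M$ sum to at most $T_r/(\lambda R)\le r/R$. Apply the arithmetic-geometric mean inequality separately to the $r$ largest and the $r$ smallest eigenvalues of $I/R+\tilde M$. We get $1\le(1+A\Lambda)^r(2/R)^r$, that is,
\[
R_{k_0+2r}\le2+2A\min(2r,\log R_{k_0}).
\]
Choose $B\ge2+4A$ such that $B\ge2+2A\log B$. Induction on $j$ gives $R_{2jr}\le BL_j(r)$, which is (ii). \hfill$\square$

\medskip
For the remaining theorems we use the R\'enyi entropies $\Ent_\alpha(\rho)=(1-\alpha)^{-1}\log\tr\rho^\alpha$, with $\Ent_1=\Ent$. They are nonincreasing in $\alpha$ and additive over tensor products. Let $\rho\succeq0$ have trace one, let $0\preceq U\preceq I$ have rank at most $n$, and let $0<s\le1$. Then $\tr(U\rho)$ is at most the sum of the $n$ largest eigenvalues of $\rho$, so H\"older's inequality gives
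\begin{equation}\label{eq:holder}
\tr(U\rho)\le\exp\Big(-\frac s2\big(\Ent_{1+s}(\rho)-\log n\big)\Big)\qquad\text{if }\log n\le\Ent_{1+s}(\rho).
\end{equation}
Let $\xi_{\ell,t}$ be the random variable that equals $-\log\lambda_j(\rho_\ell)$ with probability $\ip{\phi_{\ell,t}}{u_j}^2$, where the $u_j$ are orthonormal eigenvectors of $\rho_\ell$. These probabilities sum to one, because $\phi_{\ell,t}$ is orthogonal to the kernel of $\rho_\ell$ by continuity in $t$.

\begin{lemma}\label{lem:reg}
The following hold for $\ell\in[\ell_-,\ell_+]$.
\begin{itemize}
\item[(a)] There are $B,a_0>0$ with $\lambda_j(\rho_{\ell,\pi})\le Bj^{-1-a_0}$ for all $j,\ell,\pi$. For some $\alpha_0<1$, $\Ent_\alpha(\rho_{\ell,\pi})$ is jointly continuous in $\alpha\in[\alpha_0,2]$, $\ell$ and $\pi$, with the weak topology on $\pi$.
\item[(b)] There are $q,b\in(0,1)$ such that, for every $(\ell,t)$, some $\zeta$ satisfies $\Prob(\xi_{\ell,t}\le\zeta)\ge q$ and $\Prob(\xi_{\ell,t}\ge\zeta+b)\ge q$.
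\end{itemize}
\end{lemma}

\noindent{\em Proof.}
The function $\psi$ has a positive spectral density. We may therefore take $\phi_{\ell,t}=\ell^{-1/2}f((\cdot-t)/\ell)\in L^2(\mathbb R)$, where $f$ is the even convolution square root of $\psi(|\cdot|)$. These features are continuous in $(\ell,t)$, so $\rho_{\ell,\pi}$ is continuous in trace norm.

We have $1-\psi(u)=O(u^{a_0})$ for some $a_0>0$. Projecting onto the features of $j$ equally spaced points shows that the eigenvalues beyond the $j$th sum to $O(j^{-a_0})$. This gives the decay in (a). By dominated convergence, $\tr\rho_{\ell,\pi}^\alpha$ and its derivative in $\alpha$ are jointly continuous for $\alpha>1/(1+a_0)$. This gives the rest of (a).

The law of $e^{-\xi_{\ell,t}}$ on $[0,1]$ has moments $\ip{\phi_{\ell,t}}{\rho_\ell^j\phi_{\ell,t}}$, so it is weakly continuous in $(\ell,t)$. If it were a point mass, then $\rho_\ell\phi_{\ell,t}=z\phi_{\ell,t}$ for some $z$. The features would then integrate to zero against the nonzero signed measure $\psi(|t-t'|/\ell)\rd t'-z\delta_t$ on $[0,1]$. This is impossible because the spectral density is positive. So at each $(\ell,t)$ there are $\zeta$ and $b>0$ with $\Prob(\xi<\zeta)>0$ and $\Prob(\xi>\zeta+b)>0$. Both probabilities are lower semicontinuous in $(\ell,t)$, and (b) follows by compactness. \hfill$\square$

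\medskip
For $z>0$ let $F_z(\rho)=\log\det(I+\rho/z)$, which is concave in $\rho$. Applying scalar integrals to each eigenvalue gives, for $\tr\rho=1$ and $0<\alpha<1$,
\begin{equation}\label{eq:rep}
\Ent(\rho)=\int_0^\infty\big(F_z(\rho)-\log(1+1/z)\big)\rd z,\qquad
\tr\rho^\alpha=\frac{\alpha\sin\pi\alpha}{\pi}\int_0^\infty F_z(\rho)\,z^{\alpha-1}\rd z .
\end{equation}
Put $\rho^{(\epsilon)}=(1-\epsilon)\rho+\epsilon\phi\phi^T$, for a unit vector $\phi$. By concavity, as $\epsilon\downarrow0$,
\begin{equation}\label{eq:deriv}
\frac{F_z(\rho^{(\epsilon)})-F_z(\rho)}{\epsilon}\ \uparrow\ g_z:=\tr\big((\rho+z)^{-1}(\phi\phi^T-\rho)\big).
\end{equation}
For $\rho=\rho_{\ell,\pi}$ and $\alpha\ge\alpha_0$, the quotient at $\epsilon=1$ is integrable in both formulas of \eqref{eq:rep}. By monotone convergence, we may differentiate them in this direction under the integral sign.

\begin{lemma}\label{lem:boundary}
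We have $C(\ell)>H(\ell)$ for every $\ell$. Moreover, for each $a>0$ there are $s\in(0,1]$ and $\Delta>0$ such that every $\ell\in[\ell_-,\ell_+]$ admits a measure $\pi_\ell$, with density at most $e^{a/2}$, satisfying $\Ent_{1+s}(\rho_{\ell,\pi_\ell})\ge H(\ell)+\Delta$.
\end{lemma}

\noindent{\em Proof.}
Fix $\ell$ and omit it from the features. For $0<L\le1$ let $\rho(L)=L^{-1}\int_0^L\phi_t\phi_t^T\rd t$, and put $\rho=\rho(1)$. The nonzero spectrum of $\rho(L)$ is that of the integral operator on $L^2[0,1]$ with kernel $\psi(L|t-t'|/\ell)$.

The spectral distribution of $\psi$ is normal or Student's $t$, and both are self-decomposable (for the latter see \cite{Halgreen}). This means that for each $L<1$ there is a random variable $\omega$ with
\[
\psi(|u|/\ell)=\psi(L|u|/\ell)\,\Ex e^{\mathrm i\omega u},\qquad u\in\mathbb R .
\]
So the operator for $L=1$ is an average of conjugates of the operator for $L$ by the unitary multiplications $e^{\mathrm i\omega t}$. By concavity, $F_z(\rho(1))\ge F_z(\rho(L))$. The left derivative of $\rho(L)$ at $L=1$ is $\phi_1\phi_1^T-\rho$. Taking $\phi=\phi_1$ in \eqref{eq:deriv}, we conclude that $g_z\ge0$ for all $z>0$.

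As $z\to\infty$,
\[
z^2g_z\to\tr\rho^2-\ip{\phi_1}{\rho\phi_1}=\int_0^1\big(h(t)-h(1)\big)\rd t,\qquad h(t)=\int_0^1\psi(|t-t'|/\ell)^2\rd t'.
\]
Since $\psi$ is positive and strictly decreasing, $h(t)>h(1)$ for $0<t<1$. Hence $\int_0^\infty g_z\rd z>0$. By \eqref{eq:rep}, moving a small mass to $t=1$ strictly increases the entropy.

By Lemma \ref{lem:reg}(a), some measure with bounded density also has entropy above $H(\ell)$. Mixing it with the uniform measure brings the density below $e^{a/2}$, and the entropy stays above $H(\ell)$ by concavity. By continuity, this measure satisfies the claimed inequality, for some $s$ and $\Delta$, on a neighborhood of $\ell$. Take a finite subcover of $[\ell_-,\ell_+]$ and the smallest of the resulting $s$ and $\Delta$. \hfill$\square$

\medskip
Let $\Pi_h$ be the spectral projector of $\Sigma$ onto the eigenvalues that are at least $e^{-h}$. Its rank is at most $e^h$. By the product structure,
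\[
w_h(x):=\|\Pi_h\phi_x\|^2=\Prob(\xi_1+\dots+\xi_p\le h),
\]
where the $\xi_i=\xi_{\ell_i,x_i}$ are independent. The next lemma says that lowering the level $h$ by an amount of order $\theta p$ costs only a factor $e^{O(\theta^2p)}$, apart from a square root.

\begin{lemma}\label{lem:shift}
Let $\beta=bq/4$ and $0<\theta\le1$. If $p\ge16/(\theta q)$, then for all $x$ and $h$,
\[
w_h(x)\le e^{-qp/8}+2e^{\theta^2p/(2q)}\sqrt{w_{h-\beta\theta p}(x)} .
\]
\end{lemma}

\noindent{\em Proof.}
Take $\zeta_i$ from Lemma \ref{lem:reg}(b). Call $\xi_i$ \emph{low} if $\xi_i\le\zeta_i$ and \emph{high} if $\xi_i\ge\zeta_i+b$. Independently replace each high $\xi_i$, with probability $\theta$, by a draw from its law conditioned to be low. Call the resulting variables $\xi_i'$.

By the Chernoff bound, at least $qp/2$ of the $\xi_i$ are high, except with probability $e^{-qp/8}$. Given any such values of the $\xi_i$, at least $\theta qp/4$ replacements occur with probability at least $1-e^{-\theta qp/16}\ge1/2$. Each replacement lowers the sum by at least $b$. Hence
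\[
\Prob\Big(\sum_i\xi_i'\le h-\beta\theta p\Big)\ge\tfrac12\big(w_h(x)-e^{-qp/8}\big).
\]
Let $p_{lo}$ and $p_{hi}$ be the probabilities that $\xi_i$ is low and high. The density of the law of $\xi_i'$ with respect to that of $\xi_i$ is $1-\theta$ on high values, $1+\theta p_{hi}/p_{lo}$ on low values, and $1$ elsewhere. Its second moment is $1+\theta^2(p_{hi}+p_{hi}^2/p_{lo})\le1+\theta^2/q$. By the Cauchy--Schwarz inequality, the probability on the left is at most $(1+\theta^2/q)^{p/2}\sqrt{w_{h-\beta\theta p}(x)}$. \hfill$\square$

\medskip
\noindent{\em Proof.} [Theorem \ref{th:entropy}]
Set $\delta_0=\beta^2q/16$ and $c=\delta/8$, and let $n=|X|$.

\emph{Step 1: packing inequalities.} Let $z_1,\dots,z_n$ be the eigenvalues of $K_X$, and put $\tilde z_i=(z_i+\tau^2)/(1+\tau^2)$. Since $\sum_i\tilde z_i=n$,
\[
D(X)=\sum_i(\tilde z_i-1-\log\tilde z_i).
\]
Every term is nonnegative. If $z_i\notin[\frac12,2]$, the term is at least $\max(1,z_i)/B$, for a constant $B$ depending only on $\tau^2$.

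The operators $S_X$ and $K_X$ have the same nonzero eigenvalues. Let $P'$ be the spectral projector of $S_X$ onto the nonzero eigenvalues outside $[\frac12,2]$. Then $\tr P'$ and $\tr(S_XP')$ are both at most $BD(X)$. Moreover $S_X\preceq2I+S_XP'$ and $P_X\preceq2S_X+P'$. Since $\tr(S_X\Pi_h)=\sum_{x\in X}w_h(x)$, we get for every $h$
\begin{equation}\label{eq:pack}
\sum_{x\in X}w_h(x)\le2e^h+BD(X),\qquad\tr(P_X\Pi_h)\le2\sum_{x\in X}w_h(x)+BD(X).
\end{equation}

\emph{Step 2: moving between levels.} Put $h=H_p+cp$ and $\theta=(\delta+c)/\beta$, so that $h-\beta\theta p=H_p-\delta p$. The choice of $\delta_0$ gives $\theta\le2\delta/\beta\le1$, $\theta^2/(2q)\le\delta/8$ and $\delta\le q/3$. By the first inequality in \eqref{eq:pack},
\[
\sum_{x\in X}w_{H_p-\delta p}(x)\le(2+B)e^{H_p-\delta p}.
\]
Sum Lemma \ref{lem:shift} over $X$, and use the Cauchy--Schwarz inequality and $n\le e^{H_p+cp}$. For large $p$ this gives
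\[
\sum_{x\in X}w_h(x)\le ne^{-qp/8}+2e^{\delta p/8}\sqrt{n(2+B)e^{H_p-\delta p}}=O\big(e^{H_p-\delta p/4}\big).
\]
By the second inequality in \eqref{eq:pack}, $\tr(P_X\Pi_h)=O(e^{H_p-\delta p/4})$ as well.

\emph{Step 3: the explained variance.} Splitting the spectrum of $\Sigma$ into three ranges gives
\[
1-\IMSPE(X)=\tr(P_X\Sigma)\le\tr\big(\Sigma(I-\Pi_h)\big)+\tr\big(\Sigma\Pi_{H_p-cp}\big)+e^{-H_p+cp}\tr(P_X\Pi_h).
\]
The last term is $O(e^{-\delta p/8})$ by Step 2. For the first two, draw an index $j$ with probability $\lambda_j$. Then $-\log\lambda_j$ is a sum of $p$ independent variables, with total mean $H_p$. Their variances are uniformly bounded by Lemma \ref{lem:reg}(a). The first two terms are the probabilities of deviations from the mean of at least $cp$, so they are $O(1/p)$ by Chebyshev's inequality. \hfill$\square$

\medskip
\noindent{\em Proof.} [Theorem \ref{th:main}]
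(i) By uniform continuity, some $s\in(0,1]$ satisfies $\Ent_{1+s}(\rho_\ell)\ge H(\ell)-\varepsilon/2$ for all $\ell$. Then \eqref{eq:holder} gives $\tr(P_X\Sigma)\le e^{-s\varepsilon p/4}$.

(ii) Choose $\alpha\in[\alpha_0,1)$ with $\Ent_\alpha(\rho_\ell)\le H(\ell)+\varepsilon/2$ for all $\ell$. Put
\[
y=\log n-H_p-\varepsilon p/2\ge\varepsilon p/2,\qquad\eta=e^{-(1-\alpha)y}.
\]
Since $H_p=O(p)$, we have $\log n=O(y)$. We apply Theorem \ref{th:mice} with
\[
\delta=1/n,\qquad\kappa=35\log(30n^3),\qquad\lambda=\kappa/n,\qquad r=\lceil\lambda^{-\alpha}\tr\Sigma^\alpha\rceil .
\]
We have $\lambda^{-\alpha}\tr\Sigma^\alpha\le n^\alpha e^{(1-\alpha)\Ent_\alpha(\Sigma)}\le n\eta$. So $r\le n\eta+1\le n$ for large $p$, and the conditions on $N_G=n$ and $\tau_s^2=1$ hold. At most $r$ eigenvalues exceed $\lambda$, so $T_r\le\lambda^{1-\alpha}\tr\Sigma^\alpha\le r\lambda$. Finally, $\log(1+z)\le z^\alpha/\alpha$ gives $\Gamma\le n\eta/\alpha$. Hence, with probability at least $1-1/n$,
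\[
\IMSPE(X_n)\le20\kappa^2(\eta+1/n)\,e^{\eta/\alpha},
\]
which tends to zero because $\kappa=O(y)$.

For a design $G$ of $n$ independent points, \eqref{eq:sandwich} holds with probability tending to one. It gives $\hat s_G^2(x)\le\hat s_G^2(x;n\lambda)\le\frac43v(x)$ for all $x$. So $\IMSPE(G)\le3r\lambda\to0$.

(iii) Take $s$, $\Delta$ and $\pi_\ell$ from Lemma \ref{lem:boundary}, and let $\pi=\bigotimes_i\pi_{\ell_i}$. Set $\delta=\min(\delta_0,s\Delta/5)$ and $c=\delta/8\le\Delta/2$. Write
\[
u_k(x)=1-\hat s_k^2(x;\tau^2)=\ip{\phi_x}{U_k\phi_x},
\]
where $U_k=S_k(S_k+\tau^2)^{-1}$ if $\tau^2>0$ and $U_k=P_k$ if $\tau^2=0$. In both cases $0\preceq U_k\preceq I$ and the rank is at most $n$. Whatever the earlier points are, \eqref{eq:holder} gives
\[
\int u_k\rd\pi=\tr\Big(U_k\bigotimes_i\rho_{\ell_i,\pi_{\ell_i}}\Big)\le\eta:=e^{-s\Delta p/4}.
\]
ALM over the cube minimizes $u_k$, so $u_k(x_{k+1})\le\eta$.

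With random candidates, note that the set $\{u_k\le2\eta\}$ has $\pi$-measure at least $1/2$. The density of $\pi$ is at most $e^{ap/2}$, so this set has volume at least $e^{-ap/2}/2$. The candidates miss it with probability at most $\exp(-e^{ap/2}/2)$. Since $n=e^{O(p)}$, with probability tending to one we have $u_k(x_{k+1})\le2\eta$ at all stages.

In both cases, factoring the determinant into conditional variances gives, for large $p$,
\[
D(X_n)=-\sum_{k<n}\log\Big(1-\frac{u_k(x_{k+1})}{1+\tau^2}\Big)\le4n\eta\le4e^{H_p+\delta p/8-5\delta p/4}\le e^{H_p-\delta p}.
\]
A maximum entropy design has a deficit no larger than that of ALM over the cube. Theorem \ref{th:entropy} therefore applies to all of these designs. \hfill$\square$

\medskip
\noindent{\em Proof.} [Theorem \ref{th:cap}]
(i) By Lemma \ref{lem:reg}(a), $C(\ell)$ is continuous. Finitely supported measures are weakly dense. By compactness there are $m$, $s\in(0,1]$ and measures $\pi_\ell$, each supported on at most $m$ points, with $\Ent_{1+s}(\rho_{\ell,\pi_\ell})\ge C(\ell)-\varepsilon/2$ for all $\ell$. Let $\pi=\bigotimes_i\pi_{\ell_i}$ and $c'=s\varepsilon/4$.

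By \eqref{eq:holder}, every design $X$ of at most $n$ points has $\int\hat s_X^2\rd\pi\ge1-e^{-c'p}$. So some point in the support of $\pi$ has at least this variance, which proves the first claim. Choosing such a point at every stage gives a run of ALM with tolerance $e^{-c'p}$. Its features lie in a tensor product of subspaces of dimension at most $m$, and hence
\[
\tr(P_X\Sigma)\le\prod_{i=1}^p\sum_{j\le m}\lambda_j(\rho_{\ell_i}).
\]
Each $\rho_\ell$ has infinite rank, since the spectral density is positive. By continuity and compactness the factors are bounded away from one, and the product tends to zero.

(ii) Choose $\alpha\in[\alpha_0,1)$ with $\max_\pi\Ent_\alpha(\rho_{\ell,\pi})\le C(\ell)+\varepsilon/4$ for all $\ell$. Let $\rho=\rho_{\ell,\pi}$ attain this maximum, and let $\phi=\phi_{\ell,t}$. By \eqref{eq:rep} and \eqref{eq:deriv}, the right derivative of $\tr(\rho^{(\epsilon)})^\alpha$ at $\epsilon=0$ is $\alpha(\ip\phi{\rho^{\alpha-1}\phi}-\tr\rho^\alpha)$, where $0^{\alpha-1}=\infty$. By maximality this derivative is at most zero.

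Let $\Sigma_*$ be the tensor product of these maximizers over the $p$ inputs. Multiplying the inequalities gives, for every $x$,
\[
\ip{\phi_x}{\Sigma_*^{\alpha-1}\phi_x}\le\tr\Sigma_*^\alpha\le e^{(1-\alpha)(C_p+\varepsilon p/4)} .
\]
Put $h=C_p+\varepsilon p/2$. The eigenvectors of $\Sigma_*$ with eigenvalue at least $e^{-h}$ span a space of dimension at most $m'=\lceil e^h\rceil$. By Markov's inequality, every $\phi_x$ has squared distance at most $e^{-(1-\alpha)\varepsilon p/4}$ from this space.

We now use \cite[Corollary 3.3(i)]{DPW}. It states that the weak greedy algorithm with parameter $\gamma_0$, run on a compact subset of the unit ball of a Hilbert space, has error at most $\sqrt2\,\gamma_0^{-1}\sqrt{d_{m'}}$ after $2m'$ steps, where $d_{m'}$ is the Kolmogorov width of the set. ALM with tolerance $1/2$ is this algorithm on $\{\phi_x\}$, with $\gamma_0=2^{-1/2}$. For large $p$ we have $2m'\le n$, and so
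\[
\max_x\hat s_n^2(x)\le4d_{m'}\le4e^{-(1-\alpha)\varepsilon p/8}\to0. \tag*{$\square$}
\]

\end{document}
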